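\documentclass{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\ones}{\bm{1}}
\newcommand{\zeros}{\bm{0}}
\newcommand{\phat}{\hat{p}}
\newcommand{\qhat}{\hat{q}}
\newcommand{\pcirc}{p^\circ}
\newcommand{\mubar}{\bar{\mu}}
\newcommand{\Ln}{\texorpdfstring{L${}^\natural$}{L-natural}}
\newcommand{\Tprj}{T_{\mathrm{prj}}}
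\newcommand{\Tloc}{T_{\mathrm{loc}}}
\newcommand{\Tineq}{T_{\mathrm{ineq}}}
\newcommand{\pmn}[1]{\lVert #1\rVert_\infty^\pm}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\round}[1]{\lfloor #1\rceil}

\title{Simplifying Warm-Starts with Predictions:\\ One Valid Inequality Suffices for Learning Predictions\\ Close to Sets of Optimal Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learned prediction speeds up L-/\Ln-convex function minimization whenever it lies near the set of optimal solutions. Sakaue and Oki (2023) proved that such predictions are learnable: with the distance to that set as the loss, online gradient descent over $[-C,+C]^n$ has regret at most $C\sqrt{2nT}$, and a round costs $\Ord(n^2)$ time once an inequality system of the set and one optimal solution are at hand. Their proof identifies the loss with a shortest-path value in an auxiliary graph and differentiates this value by Danskin's theorem. We give a direct proof that needs neither step. A short loop produces one point of the set and one inequality valid for the set. The point bounds the loss from above, the inequality bounds it from below, and the two bounds meet at the current prediction. The whole argument, including the regret analysis, takes about a page and retains the original hypotheses, constant, and running time. We also prove the accompanying time complexity bound from the definition of L-/\Ln-convexity.
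\end{abstract}

\section{Introduction}\label{sec:introduction}
When similar instances are solved repeatedly, data from the earlier ones can help with the later ones; this is the premise of algorithms with predictions \citep{MV21}. \citet{DILMV21} applied it to running time. They started the Hungarian method from a predicted dual solution $\phat$ and bounded its cost by the distance from $\phat$ to an optimal dual solution. Optimal dual solutions of perfect bipartite matching are never unique, however, and the same difficulty arises throughout L-convex function minimization.

\citet{SO23} therefore measured a prediction by its $\ell^\pm_\infty$-distance, $\mubar(\phat;g)$, to the entire set $\conv(\argmin g)$, where $g$ is the L-/\Ln-convex objective. They showed that warm-started steepest descent runs in time proportional to this distance (their Theorem~1). Their main theorem (their Theorem~2) states that online gradient descent (OGD) learns predictions for this loss efficiently and with small regret.

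The substance of the main theorem is the computation of a subgradient of $\mubar(\cdot;g)$. The original proof first describes this function \emph{everywhere}. It imports a reduction \citep[Appendix~D]{SO22} that goes through the linear programming (LP) formulation of shortest paths, and so writes the loss as a maximum over all simple paths of an auxiliary graph. It then determines the subdifferential of this maximum, finds a maximizing path, and simplifies the gradient along that path. OGD needs much less: a single affine lower bound on the loss that is tight at the current prediction.

\begin{table}[tb]
\caption{Steps in the two proofs of the learning theorem.}\label{table:comparison}
\vskip 0.1in
\centering\small
\begin{tabular}{lll}\toprule
Step & \citet{SO23} & This paper\\ \midrule
The loss is convex & Infimal convolution & Not needed\\
The loss is a shortest-path value & Auxiliary graph and LP reduction & Not needed\\
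Computation in $\Ord(n^2)$ time & Reweighting, then Dijkstra's algorithm & One loop, verified directly\\
The output is a subgradient & Danskin's theorem & Inequality \eqref{eq:meet}\\
Its norm is at most $\sqrt2$ & Cancellation along a path & Immediate from its definition\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}
We prove the main theorem of \citet{SO23} by constructing that affine bound directly. Let $Q=\conv(\argmin g)$. Two observations follow at once from the definition of the distance:
\begin{itemize}
\item a point $q\in Q$ gives $\mubar(\phat;g)\le\pmn{\phat-q}$;
\item an inequality $x_j-x_i\le c$ valid for $Q$ gives $\mubar(u;g)\ge u_j-u_i-c$ for every $u$.
\end{itemize}
If the two right-hand sides agree at $u=\phat$, then the coefficient vector of the inequality is a subgradient. Section~\ref{sec:learning} finds such a pair. Starting from $q=\phat$, we repair violated constraints by lowering coordinates of $q$, and we add up the constraints used in the repairs. The sum belonging to the coordinate that fell the most is the required inequality. We only check that $q$ ends in $Q$ and that the sums are valid; no min--max theorem or property of shortest paths enters. Table~\ref{table:comparison} compares the two proofs.

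Section~\ref{sec:main-framework} treats the time complexity bound, so that both theorems of the framework are covered. There, taking a floor replaces the original argument by total unimodularity. The two background facts that we use, including the iteration bound for steepest descent, receive short proofs in the appendix. Sections~\ref{sec:main-framework} and~\ref{sec:learning} are independent of each other.

\paragraph{Remarks and Limitations.}
Both theorems are due to \citet{SO23}; the contribution here is the proof. Our loop follows the selection rule of \citet{Dij59}, whose algorithm the original proof calls as a subroutine, and we do not claim a faster method. The learning theorem takes the time $\Tineq$ for obtaining an inequality system as a parameter. Bounds on $\Tineq$ are separate results \citep[Section~5]{SO23}, which we do not revisit.

\subsection{Related Work}
Following \citet{DILMV21}, warm-starts with predictions were developed for other graph problems \citep{CSVZ22,PZ22}, for L-/\Ln-convex minimization \citep{SO22}, and for M-convex minimization with a unique minimizer \citep{OS23}. \citet{KBTV22} proposed learning the predictions by online convex optimization, and the regret calculation below is the usual one of \citet{Zin03}. We know of no proof of the learning theorem other than that of \citet{SO23}. From it we keep the idea of using a known optimal solution as a potential, a device familiar from \citet{EK72}. The form of the subgradient, with at most two non-zero entries, also appears there. For the dual feasible region of bipartite matching, where one of the given constraints already determines the distance, \citet[Section~3.1]{SO22} verified a projection by matching upper and lower bounds.

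The geometry behind our proof is known in max-plus algebra, where the $\ell^\pm_\infty$-distance is Hilbert's projective metric. The greatest point of a semimodule below a given vector is a nearest point to it \citep{CGQ04}, and the distance to a semimodule equals the distance to a suitable max-plus half-space containing it \citep{AGNS11}. These results explain why we move $\phat$ only downward and look for a single inequality, although the proof does not invoke them.

Iteration bounds for steepest descent were obtained by \citet{KS09}, made exact by \citet{MS14}, and extended to long steps by \citet{FMS15}. Appendix~\ref{app:descent} is a compact version of the join-and-meet arguments of this line of work. Appendix~\ref{app:sets} uses the classical reconstruction of a sublattice from its two-coordinate projections \citep{BP75,Top76}.

\section{Preliminaries}\label{sec:preliminaries}
Let $V=\{1,\dots,n\}$ and $V_0=\{0\}\cup V$. The maximum $\vee$, minimum $\wedge$, floor $\floor{\cdot}$, and rounding $\round{\cdot}$ (halves go down) act entry-wise, and $\ones$ is the all-one vector. Arithmetic operations and comparisons have unit cost.

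We let $x\in\R^{V_0}$ \emph{represent} the point $(x_i-x_0)_{i\in V}\in\R^V$, and we apply functions and set membership to $x$ through that point. Two representatives of a point differ by a multiple of $\ones$, so the differences $x_j-x_i$ are well defined. A vector given in $\R^V$ has $0$th entry zero unless we choose otherwise. The \emph{$\ell^\pm_\infty$-norm}, $\max_{i\in V}\max\{0,x_i\}+\max_{i\in V}\max\{0,-x_i\}$ for $x\in\R^V$, then takes the form
\begin{equation}\label{eq:norm}
\pmn{x}=\max_{i\in V_0}x_i-\min_{i\in V_0}x_i
\end{equation}
for every representative. Let $e_i\in\R^V$ be the $i$th unit vector for $i\in V$, and let $e_0=\zeros$.

\subsection{L-/\Ln-Convex Functions and Sets}
Let $g:\Z^V\to\R\cup\{+\infty\}$ have a non-empty domain $\dom g=\{p\mid g(p)<+\infty\}$. It is \emph{L-convex} if it is submodular, i.e., $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$ for all $p,q$, and $g(p+\ones)=g(p)+c$ for all $p$ and some constant $c\in\R$. It is \emph{\Ln-convex} if $(p_0,p)\mapsto g(p-p_0\ones)$ is L-convex. We adopt the standing assumption of \citet{SO23}.

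\begin{assumption}\label{assump:argmin}
Every L-/\Ln-convex function considered attains its minimum.
\end{assumption}

In either case, $g$ satisfies
\begin{equation}\label{eq:L}
g(x)+g(y)\ge g(x\vee y)+g(x\wedge y)
\quad\text{and}\quad
g(x+\ones)=g(x)
\qquad\text{for all } x,y\in\Z^{V_0}.
\end{equation}
For \Ln-convex $g$, this is the definition. For L-convex $g$, Assumption~\ref{assump:argmin} forces $c=0$, so the value at $x\in\Z^{V_0}$ does not depend on $x_0$, and \eqref{eq:L} follows.

The next facts are standard (see \citealp[Chapter~5]{Mur03}, and \citealp[Lemma~1]{SO22}); Appendix~\ref{app:sets} derives them from \eqref{eq:L}.

\begin{proposition}\label{prop:sets}
Let $S$ be $\dom g$ or $\argmin g$.
\begin{description}
\item[(a)] There are $\gamma_{kl}\in\Z\cup\{+\infty\}$ such that
\begin{equation}\label{eq:system}
\conv(S)=\{\,x \mid x_l-x_k\le\gamma_{kl}\ \text{for all } k,l\in V_0\,\}.
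\end{equation}
\item[(b)] If $x\in\R^{V_0}$ represents a point of $\conv(S)$, then $\floor{x}$ and $\round{x}$ represent points of $S$.
\end{description}
\end{proposition}

We call any description of the form \eqref{eq:system} an \emph{inequality system}; its inequalities need not be tight. Box constraints $\alpha_i\le p_i\le\beta_i$ correspond to $\gamma_{i0}=-\alpha_i$ and $\gamma_{0i}=\beta_i$, and absent constraints to $\gamma_{kl}=+\infty$. These are thus the systems of \citet[Assumption~2]{SO23}. The distances of interest are
\[
\mu(p;g)=\min_{x\in\argmin g}\pmn{p-x}
\qquad\text{and}\qquad
\mubar(p;g)=\min_{x\in\conv(\argmin g)}\pmn{p-x}.
\]

\subsection{Steepest Descent for L-/\Ln-Convex Minimization}
Algorithm~\ref{alg:descent} is the solver to be warm-started. Its set of directions is $\mathcal N=\{0,1\}^V$ for L-convex $g$ and $\mathcal N=\{0,1\}^V\cup\{0,-1\}^V$ for \Ln-convex $g$. Step~\ref{step:move} permits both the unit step $\lambda=1$ and the long step, in which $\lambda$ is as large as possible.

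\begin{algorithm}[htb]
\caption{Steepest descent}\label{alg:descent}
\begin{algorithmic}[1]
\State $p\gets\pcirc\in\dom g$
\Loop
\State Find $d\in\mathcal N$ minimizing $g(p+d)$, and set $\sigma\gets g(p+d)-g(p)$ \label{step:local}
\State \textbf{if} $\sigma=0$ \textbf{then return} $p$
\State $p\gets p+\lambda d$ for a positive integer $\lambda$ with $g(p+\lambda d)=g(p)+\lambda\sigma$ \label{step:move}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}[\citealp{MS14,FMS15}]\label{prop:descent}
Algorithm~\ref{alg:descent} stops at a minimizer of $g$ within $\mu(\pcirc;g)+1$ iterations.
\end{proposition}

Appendix~\ref{app:descent} proves this with three applications of submodularity.

\section{Time Complexity Bound}\label{sec:main-framework}
We first show why $\mubar$ is the right loss. As in \citet{SO23}, an iteration of Algorithm~\ref{alg:descent} is charged $\Ord(\Tloc)$ time, where $\Tloc$ is the cost of Step~\ref{step:local}. We write out the final iteration, which their $\Ord(\Tloc\cdot\mubar(\phat;g))$ notation leaves implicit.

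\begin{theorem}[{\citealp[Theorem~1]{SO23}}]\label{thm:time}
Let $g$ be L-/\Ln-convex and $\phat\in\R^V$. Suppose that a point $\qhat\in\conv(\dom g)$ nearest to $\phat$ in the $\ell^\pm_\infty$-norm is computable in $\Tprj$ time.
\begin{description}
\item[(i)] The point $\pcirc=\round{\qhat}$ belongs to $\dom g$ and is computable in $\Ord(\Tprj+n)$ time.
\item[(ii)] From $\pcirc$, Algorithm~\ref{alg:descent} minimizes $g$ within $2\mubar(\phat;g)+2$ iterations, hence in $\Ord(\Tloc\cdot(\mubar(\phat;g)+1))$ time.
\end{description}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sets}(b) gives (i). For (ii), let $x\in\conv(\argmin g)$ be nearest to $\phat$. Since $x\in\conv(\dom g)$, the point $\qhat$ is no farther from $\phat$ than $x$ is. Hence
\[
\pmn{x-\pcirc}\le\pmn{x-\phat}+\pmn{\phat-\qhat}+\pmn{\qhat-\pcirc}\le2\mubar(\phat;g)+1.
\]
Choose the representative of $x$ for which the least entry of $x-\pcirc$ is zero. Then $\pcirc\le\floor{x}\le x$, and $\floor{x}$ is a minimizer by Proposition~\ref{prop:sets}(b). Thus $\mu(\pcirc;g)\le\pmn{x-\pcirc}$ by \eqref{eq:norm}, and Proposition~\ref{prop:descent} applies.
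\end{proof}

\section{Learning Predictions}\label{sec:learning}
We turn to the main theorem. In rounds $t=1,\dots,T$, a learner announces $\phat_t$, is shown a function $g_t$, and incurs the loss $\mubar(\phat_t;g_t)$.

\begin{theorem}[{\citealp[Theorem~2]{SO23}}]\label{thm:learning}
Fix $C>0$, and let $g_1,\dots,g_T:\Z^V\to\R\cup\{+\infty\}$ be any L-/\Ln-convex functions. The predictions of OGD satisfy
\[
\sum_{t=1}^T\mubar(\phat_t;g_t)\le\min_{u\in[-C,+C]^V}\sum_{t=1}^T\mubar(u;g_t)+C\sqrt{2nT}.
\]
Round $t$ costs $\Tineq+\Ord(n^2)$ time, provided that some $p^*_t\in\argmin g_t$ is known and some inequality system of $\conv(\argmin g_t)$ is obtainable in $\Tineq$ time.
\end{theorem}

The theorem rests on one lemma, which we prove in Section~\ref{subsec:subgradient}.

\begin{lemma}\label{lem:subgradient}
From $\phat\in\R^V$, an inequality system of $Q=\conv(\argmin g)$, and a point $p^*\in Q$, one can compute in $\Ord(n^2)$ time a vector $z\in\R^V$ with $\norm{z}_2\le\sqrt2$ and
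\begin{equation}\label{eq:subgradient}
\mubar(u;g)\ge\mubar(\phat;g)+\iprod{z,u-\phat}\qquad\text{for all } u\in\R^V.
\end{equation}
\end{lemma}

\subsection{Regret of Online Gradient Descent}
OGD starts at $\phat_1=\zeros$ and obtains $\phat_{t+1}$ by clipping each entry of $\phat_t-\eta z_t$ to $[-C,+C]$. Here $\eta=C\sqrt{n/(2T)}$, and $z_t$ is the subgradient that Lemma~\ref{lem:subgradient} provides for $g_t$ at $\phat_t$. The inequality system required by the lemma always exists by Proposition~\ref{prop:sets}(a).

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Fix $u\in[-C,+C]^V$. Clipping moves no entry away from the corresponding entry of $u$, so
\[
\norm{\phat_{t+1}-u}_2^2\le\norm{\phat_t-u}_2^2-2\eta\iprod{z_t,\phat_t-u}+2\eta^2.
\]
Summing over $t$ and using \eqref{eq:subgradient} and $\norm{u}_2^2\le nC^2$, we get
\[
\sum_{t=1}^T\bigl(\mubar(\phat_t;g_t)-\mubar(u;g_t)\bigr)
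\le\sum_{t=1}^T\iprod{z_t,\phat_t-u}
\le\frac{nC^2}{2\eta}+\eta T=C\sqrt{2nT}.
\]
A round spends $\Tineq$ time on the system, $\Ord(n^2)$ on $z_t$, and $\Ord(n)$ on the update.
\end{proof}

\subsection{Subgradients from Valid Inequalities}\label{subsec:subgradient}
Algorithm~\ref{alg:lower} lowers a copy $q\in\R^{V_0}$ of $\phat$ until it represents a point of $Q$. The entry $q_0$ is treated like any other. The label $r(l)$ records the coordinate of $\phat$ from which the current value of $q_l$ was derived. Ties are broken arbitrarily.

\begin{algorithm}[htb]
\caption{Subgradient of $\mubar(\cdot;g)$ at $\phat$}\label{alg:lower}
\begin{algorithmic}[1]
\State $q\gets\phat$, \ $U\gets V_0$, \ and $r(l)\gets l$ for all $l\in V_0$
\While{$U\ne\emptyset$}
\State Remove from $U$ an index $k$ with the least $q_k-p^*_k$
\For{each $l\in U$ with $q_l>q_k+\gamma_{kl}$}
\State $q_l\gets q_k+\gamma_{kl}$ \ and \ $r(l)\gets r(k)$ \label{step:repair}
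\EndFor
\EndWhile
\State \Return $z=e_j-e_i$, where $j\in V_0$ maximizes $\phat_j-q_j$ and $i=r(j)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:subgradient}]
Algorithm~\ref{alg:lower} makes $n+1$ passes of $\Ord(n)$ time each, and $\norm{e_j-e_i}_2\le\sqrt2$. No entry of $q$ ever increases, and $q_k$ is final once $k$ leaves $U$.

\medskip\noindent\emph{Each coordinate carries a valid inequality.} At all times,
\begin{equation}\label{eq:valid}
x_l-x_{r(l)}\le q_l-\phat_{r(l)}\qquad\text{for all } l\in V_0 \text{ and } x\in Q.
\end{equation}
Initially this reads $0\le0$. After Step~\ref{step:repair}, the new inequality for $l$ is the sum of the inequality for $k$ and the constraint $x_l-x_k\le\gamma_{kl}$.

\medskip\noindent\emph{The final $q$ lies in $Q$.} When $k$ leaves $U$, every remaining $l$ satisfies $q_l-p^*_l\ge q_k-p^*_k$. Step~\ref{step:repair} preserves this, because $p^*\in Q$ gives $\gamma_{kl}\ge p^*_l-p^*_k$. The indices therefore leave in non-decreasing order of the final values $q_k-p^*_k$. If $k$ leaves before $l$, we thus have $q_k-q_l\le p^*_k-p^*_l\le\gamma_{lk}$. The opposite constraint, $q_l-q_k\le\gamma_{kl}$, was enforced in the pass of $k$ and has held since.

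\medskip\noindent\emph{The two bounds meet.} All entries of $\phat-q$ lie in $[0,\phat_j-q_j]$, so $q\in Q$ implies $\mubar(\phat;g)\le\phat_j-q_j$. For any $u\in\R^V$ and $x\in Q$, apply \eqref{eq:norm}, then \eqref{eq:valid} with $l=j$, and then this upper bound:
\begin{equation}\label{eq:meet}
\begin{aligned}
\pmn{u-x}
&\ge(u_j-u_i)-(x_j-x_i)
\ge(u_j-u_i)-(q_j-\phat_i)\\
&=(\phat_j-q_j)+\iprod{z,u-\phat}
\ge\mubar(\phat;g)+\iprod{z,u-\phat}.
\end{aligned}
\end{equation}
Minimizing over $x\in Q$ gives \eqref{eq:subgradient}.
\end{proof}

The proof of Theorem~\ref{thm:learning} is now complete. A small example shows why the constraints have to be added up.

\begin{example}
Let $Q\subseteq\R^3$ be given by $x_2-x_1\le0$ and $x_3-x_2\le0$, and let $p^*=\zeros$ and $\phat=(1,2,3)$. Each constraint is violated by $1$, and so certifies only that the distance is at least $1$. Algorithm~\ref{alg:lower} ends with $q=(1,1,1)$, $j=3$, and $i=1$. The inequality carried by $j$ is $x_3-x_1\le0$, which $\phat$ violates by $2=\pmn{\phat-q}$. Hence the distance is $2$, and $z=(-1,0,1)$ is a subgradient.
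\end{example}

\begin{remark}
The regret bound holds for every choice of subgradients. Indeed, if $z$ satisfies \eqref{eq:subgradient}, then taking $u=\phat+z$ gives $\norm{z}_2^2\le\mubar(\phat+z;g)-\mubar(\phat;g)\le\pmn{z}\le\sqrt2\norm{z}_2$, so $\norm{z}_2\le\sqrt2$.
\end{remark}

\begin{remark}
For a system listed as $m$ finite inequalities, Algorithm~\ref{alg:lower} performs $n+1$ minimum extractions and at most $m$ key decreases. A Fibonacci heap \citep{FT87} therefore implements it in $\Ord(m+n\log n)$ time, which recovers the per-round bound of \citet{SO23} for bipartite matching.
\end{remark}

\section{Conclusion}
We have given a self-contained proof that predictions close to sets of optimal solutions are efficiently learnable in L-/\Ln-convex minimization. The proof never describes the loss globally. In each round it exhibits one point and one valid inequality whose bounds on the loss coincide, and this is all that OGD needs. The loop relies on the sum of two consecutive difference constraints being another difference constraint. It would be interesting to find equally direct certificates for other optimal sets, such as those of M-convex functions with several minimizers.

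\appendix

\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proof of Proposition~\ref{prop:sets}}\label{app:sets}
\begin{proof}
By \eqref{eq:L}, the representatives of $S$ in $\Z^{V_0}$ form a non-empty set closed under $\vee$, $\wedge$, and adding $\pm\ones$. Put $\gamma_{kl}=\sup\{v_l-v_k\mid v\in S\}$, and let $P$ be the right-hand side of \eqref{eq:system}. Clearly $\conv(S)\subseteq P$.

We claim that if $x\in P$, $y\in\Z^{V_0}$, and $\pmn{y-x}<1$, then $y\in S$. For all $k,l\in V_0$ we have $y_l-y_k<\gamma_{kl}+1$. By integrality, some $v^{kl}\in S$ satisfies $v^{kl}_l-v^{kl}_k\ge y_l-y_k$. Shift it so that $v^{kl}_k=y_k$; then $v^{kl}_l\ge y_l$. Hence $\bigvee_l v^{kl}\ge y$, with equality in the $k$th entry, and so $y=\bigwedge_k\bigvee_l v^{kl}\in S$.

For $x\in P$, the claim applies to $y=\floor{x+\theta\ones}$ for every $\theta\in[0,1)$. These are finitely many vectors, and their average over a uniform $\theta$ is $x$. Thus $P\subseteq\conv(S)$, proving (a). The claim also applies to $y=\floor{x}$ and $y=\round{x}$, since the entries of $y-x$ lie in $(-1,0]$ and $[-1/2,1/2)$, respectively. This proves (b).
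\end{proof}

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}
\begin{proof}
We work in $\Z^{V_0}$. Consider an iteration at $p\in\dom g$, and let $B_k=\{x\in\Z^{V_0}\mid p\le x\le p+k\ones\}$. The vectors in $\{0,1\}^{V_0}$ represent exactly the directions in $\{0,1\}^V\cup\{0,-1\}^V$, and an L-convex $g$ ignores the $0$th entry. In both cases, then, we may take $d\in\{0,1\}^{V_0}$, and the minimum of $g$ on $B_1$ is $g(p)+\sigma$ with $\sigma\le0$. We first show that
\begin{equation}\label{eq:box}
g(x)\ge g(p)+k\sigma\qquad\text{for all integers } k\ge0 \text{ and all } x\in B_k.
\end{equation}
This is trivial for $k=0$. If $x\in B_{k+1}$ and $b=p+k\ones$, then $x\wedge b\in B_k$ and $(x\vee b)-k\ones\in B_1$. By \eqref{eq:L} and induction, $g(x)+g(p)\ge g(x\wedge b)+g(x\vee b)\ge2g(p)+(k+1)\sigma$, as required.

Now let $k=\mu(p;g)$. A nearest minimizer has a representative $x\in B_k$. If $\sigma=0$, then \eqref{eq:box} shows that $p$ is a minimizer. Otherwise, let $p'=p+\lambda d$ be the next iterate. Since $g(p')=g(p)+\lambda\sigma$, inequality \eqref{eq:box} shows that $p'$ minimizes $g$ on $B_\lambda$. It also gives $g(p')\ge g(x)\ge g(p)+k\sigma$, so $\lambda\le k$; in particular, the long step is finite.

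Put $p''=p'+(k-\lambda)\ones$ and $y=x\vee p'$, both of which lie in $B_k$. The points $x\wedge p'$ and $(y\vee p'')-(k-\lambda)\ones$ lie in $B_\lambda$, so their values are at least $g(p')=g(p'')$. Two applications of \eqref{eq:L} now give
\[
g(y)\le g(x)+g(p')-g(x\wedge p')\le g(x)
\qquad\text{and}\qquad
g(y\wedge p'')\le g(y)+g(p'')-g(y\vee p'')\le g(y).
\]
Thus $y\wedge p''$ is a minimizer lying between $p'$ and $p'+(k-\lambda)\ones$, whence $\mu(p';g)\le k-\lambda$. Every non-final iteration therefore decreases $\mu(\cdot;g)$ by at least one.
\end{proof}

\end{document}
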